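\documentclass[a4paper,12pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\mX}{\mathcal{X}}
\newcommand{\mY}{\mathcal{Y}}
\newcommand{\mF}{\mathcal{F}}
\newcommand{\mB}{\mathcal{B}}
\newcommand{\mP}{\mathcal{P}}
\newcommand{\mE}{\mathcal{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ax}{\alpha_{\mX}}
\newcommand{\ay}{\alpha_{\mY}}
\newcommand{\ox}{\mathcal{O}_{\mX}}
\newcommand{\oy}{\mathcal{O}_{\mY}}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}

\begin{document}
\title{Blackwell's Approachability with Approximation Algorithms and Payoff Feedback:\\ Sharp Thresholds and Rates}
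\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study approachability with non-negative bi-linear losses when the action sets of the player and the adversary are accessed through approximation algorithms with ratios $\ax\geq1\geq\ay>0$. Garber and Massalha showed that if $S$ is approachable, a player who observes the adversary's actions can efficiently approach the downward closure of $\ax\ay^{-1}S$ at rate $T^{-1/2}$. We consider a player who sees only his loss vectors. We show that he can obtain the same guarantee, and that in general he cannot attain any smaller scaling in polynomial time unless $\mathrm{NP}=\mathrm{RP}$. When the adversary replies to the player's mixed action and the loss of that action is revealed, constant inapproximability factors of a minimization and a maximization problem multiply. We then turn to a player who draws a pure action unseen by the adversary and holds an exploration basis. For $\ax>1>\ay$ we determine his optimal rate in the oracle model at every scaling below $\ax\ay^{-1}$, up to factors polynomial in the dimensions, the conditioning of the basis and $\log T$. There is no convergence below $\ax$, the rate is $T^{-1/5}$ at $\ax$, and it is $T^{-1/3}$ strictly between $\ax$ and $\ax\ay^{-1}$.
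\end{abstract}

\section{Introduction}
In Blackwell's approachability problem \cite{blackwell}, a player and an adversary repeatedly choose actions from compact convex sets $\mX$ and $\mY$. The player wants the average of the vector losses $\ell(x_t,y_t)$ to converge to a convex target $S$. Blackwell characterized the targets for which this is possible and gave a strategy with rate $O(T^{-1/2})$. His strategy needs little information: it reads the past loss vectors and never the adversary's actions. It does, however, solve a zero-sum game over $\mX\times\mY$ on every round.

Garber and Massalha \cite{gm} asked what survives when these games are intractable, because $\mX$ and $\mY$ consist of solutions to NP-hard problems. Given a minimization algorithm for $\mX$ with ratio $\ax$ and a maximization algorithm for $\mY$ with ratio $\ay$, they approach the downward closure of $\ax\ay^{-1}S$ at Blackwell's rate. Their algorithm observes the adversary's actions, and their paper gives no lower bound involving $\ay$.

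The factor $\ax$ is to be expected, since the player must produce solutions. The factor $\ay^{-1}$ is harder to explain. The player never has to produce an action of the adversary, and he might hope to learn whatever he needs about $\mY$ by playing. We determine how far this hope is justified under Blackwell's own feedback, in which only the loss vector is revealed. As an example, think of an operator who chooses a vertex cover every day and is told the total bill of each of several departments, but not the prices of the vertices.

Our first result is that the product $\ax\ay^{-1}$ is the exact worst-case threshold. It can be attained from loss vectors alone, and beating it in polynomial time would imply $\mathrm{NP}=\mathrm{RP}$, even against an adversary who repeats one action. Under the order of moves in \cite{gm}, where the adversary replies to the player's action, hardness already holds for games built from standard problems. For instance, when the player chooses labelled vertex covers and the adversary chooses cuts, the threshold is $2/0.878\ldots\approx2.276$, assuming the Unique Games Conjecture and $\mathrm{NP}\ne\mathrm{RP}$.

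The player can go below the threshold if he draws his solution at random, unseen by the adversary, and holds an \emph{exploration basis}. This is a list of solutions spanning the space, the usual assumption for bandit learning with approximation algorithms \cite{kkl,garber,hhll}. Our second result gives the exact price of doing so. For $\ax>1>\ay$, the best rate at which an oracle-efficient player can approach the downward closure of $cS$ is as follows, up to factors polynomial in the dimensions, the conditioning of the basis and $\log T$.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{c|c|c|c}
$c<\ax$ & $c=\ax$ & $\ax<c<\ax/\ay$ & $c\geq\ax/\ay$\\ \hline
no convergence & $T^{-1/5}$ & $T^{-1/3}$ & $T^{-1/2}$ or faster
\end{tabular}
\end{center}
Thus, even with exploration, $\ax\ay^{-1}$ is the smallest scaling at which Blackwell's rate is possible.

The most delicate step is the lower bound $T^{-1/5}$. For accuracy $\epsilon$, the natural algorithm solves about $\epsilon^{-2}$ scalar bandit problems, each in about $\epsilon^{-3}$ rounds. These problems all come from one low-dimensional game, so one would expect their costs to be shared. We construct a game of polylogarithmic dimension, with a box as its target, in which each of them must be paid for separately. The construction uses the slack of both approximation algorithms.

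Several ingredients come from earlier work. We use the reduction of approachability to online convex optimization (OCO) from \cite{abh,shimkin}. From Kakade, Kalai and Ligett \cite{kkl} we take infeasible projections and the bandit estimator with which they obtained $T^{2/3}$ approximate regret for scalar losses; see \cite{garber,hhll} for versions with fewer oracle calls. They also showed that without a basis an oracle can hide a good solution from a bandit learner, and our lower bounds develop this idea. Encoding an NP witness with a list-decodable code follows Kumar and Sivakumar \cite{ks}. NP-hardness of bandit learning for a specially constructed function class appears in \cite{brukhim}.

Running a scalar learner in blocks, under an outer learner that chooses directions, is the framework of Marinov et al.\ \cite{marinov} for opportunistic approachability. They observe the adversary's actions, know $\mX$, and obtain rates $T^{-1/4}$ and $T^{-1/3}$. With observed actions, this framework combined with \cite{kkl} needs no oracle for $\mY$, so the restriction on feedback is essential to our lower bounds. Finally, the exponent $1/3$ is the familiar price of costly information in partial monitoring \cite{cls}. Kwon and Perchet \cite{kp} attain it for polytope targets in explicitly known finite games with partial monitoring. In our setting a player who knows the game attains $T^{-1/2}$, and the slower rates are caused by the oracle access.

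\section{Preliminaries}
\subsection{Notation}
Norms are Euclidean unless indicated otherwise, and inequalities between vectors are coordinate-wise. We write $\mB$ for the unit ball, $\mB_+$ for its non-negative part, $\one$ for the all-ones vector and $e_i$ for the standard basis vectors. The support function of a set $D$ is $h_D(w)=\sup_{u\in D}\ip{w,u}$, and its downward closure is $D_\downarrow=D-\R^d_+$. If $D$ is non-empty, closed, convex and downward closed, then $h_D$ is infinite outside $\R^d_+$, and so
\begin{equation}\label{eq:dist}
\dist(u,D)=\max_{w\in\mB_+}\{\ip{w,u}-h_D(w)\}.
\end{equation}

\subsection{Blackwell's Approachability}
A \emph{Blackwell instance} $(\mX,\mY,\ell,S)$ consists of compact convex sets $\mX\subset\R^n$, $\mY\subset\R^m$, $S\subset\R^d$ and a bi-linear map $\ell:\R^n\times\R^m\to\R^d$. For $w\in\R^d$, let $A_w$ be the matrix with $\ip{w,\ell(x,y)}=x^\top A_wy$. The average loss is $\bar\ell_T=\frac1T\sum_{t=1}^T\ell(x_t,y_t)$. The set $S$ is \emph{approachable} if a player who knows the instance can force $\dist(\bar\ell_T,S)\to0$.

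\begin{theorem}[Blackwell \cite{blackwell}]\label{thm:blackwell}
The following are equivalent:
\begin{enumerate}
\item $S$ is approachable.
\item For every $w$ there is $x_w\in\mX$ with $\max_{y\in\mY}x_w^\top A_wy\leq h_S(w)$.
\item For every $y\in\mY$ there is $x\in\mX$ with $\ell(x,y)\in S$.
\end{enumerate}
\end{theorem}

\section{Setup and Main Result}
We write $\mX=\conv\mF$, where $\mF$ is a compact set of \emph{solutions}.

\begin{definition}[approximation oracles]
On a non-negative input $v$, the oracles return $\ox(v)\in\mF$ and $\oy(v)\in\mY$ satisfying
\[
\ip{v,\ox(v)}\leq\ax\min_{x\in\mX}\ip{v,x},\qquad \ip{v,\oy(v)}\geq\ay\max_{y\in\mY}\ip{v,y}.
\]
\end{definition}
We abbreviate $\alpha=\ax$ and $\rho=\ax/\ay$. As in \cite{gm}, the player knows $\ell$, the ratios and the horizon $T$, and he can maximize linear functions over $S$.

\begin{assumption}\label{ass}
The sets $\mX,\mY,S$ lie in the non-negative orthants, $\ell$ is non-negative on $\R^n_+\times\R^m_+$, and $S$ is approachable.
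\end{assumption}
The requirement $S\subset\R^d_+$ is an addition to \cite{gm}. By Theorem \ref{thm:blackwell}, intersecting $S$ with $\R^d_+$ preserves approachability. An instance is \emph{normalized} if it satisfies Assumption \ref{ass}, the three sets lie in the unit balls, and $\|\ell(x,y)\|\leq\|x\|\|y\|$.

\paragraph*{What does the player see?}
After round $t$ he sees $\ell(x_t,y_t)$ and nothing else. We consider two ways of playing a round.
\begin{itemize}
\item In the \emph{mixed protocol}, the player announces $x_t\in\mX$ as a finite list of solutions with probabilities. The adversary then chooses $y_t$. This is the order of moves in \cite{gm}.
\item In the \emph{sampled protocol}, the player announces a distribution over $\mF$ and the adversary chooses $y_t$. The solution $x_t$ is then drawn from that distribution.
\end{itemize}

A player is \emph{black-box} if he accesses $\mX$ and $\mY$ only through the oracles, and uses only solutions that $\ox$ returned or that were given to him in advance. His computation is otherwise unrestricted. Appendix \ref{app:serial} shows that forbidding him to guess solutions is not essential.

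\begin{definition}[exploration basis]
A $\beta$-exploration basis is a basis $q_1,\dots,q_n\in\mF$ of $\R^n$ whose dual basis $q_1^*,\dots,q_n^*$ satisfies $\|q_j^*\|\leq\beta$ for all $j$.
\end{definition}
For vertex cover, the sets that omit one vertex form such a basis. We say that a scaling $c>0$ \emph{admits exponent} $\theta$ if some black-box player in the sampled protocol, given a $\beta$-exploration basis and polynomially many oracle calls, guarantees on all normalized instances that
\[
\E\,\dist(\bar\ell_T,(cS)_\downarrow)\leq\mathrm{poly}(n,m,d,\beta,\log T)\cdot T^{-\theta}.
\]
Here $c,\ax,\ay$ are treated as constants.

\begin{theorem}[main result]\label{thm:main}
Suppose that the player sees only his loss vectors.
\begin{enumerate}
\item In both protocols, $(\rho S)_\downarrow$ can be approached on normalized instances at rate $4\rho/\sqrt T$, with polynomially many oracle calls and no exploration basis.
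\item Let $\ax,\ay$ be rational and $c<\rho$. There is a family of instances, with polynomial-time approximation algorithms of these ratios, on which no polynomial-time player attains the scaling $c$ in either protocol, unless $\mathrm{NP}=\mathrm{RP}$.
\item Suppose that a minimization problem has a constant NP-hard gap $a_\mX\geq1$ and a maximization problem has a constant NP-hard gap $a_\mY\leq1$. In the mixed protocol, no polynomial-time player attains a scaling $c<a_\mX/a_\mY$ on the games built from them in Section \ref{sec:react}, unless $\mathrm{NP}=\mathrm{RP}$.
\item Let $\ax>1>\ay$. The largest exponent admitted by $c$ is $0$ if $c<\ax$, it is $1/5$ if $c=\ax$, and it is $1/3$ if $\ax<c<\rho$.
\end{enumerate}
\end{theorem}

The first three parts are proved as Theorems \ref{thm:rho}, \ref{thm:constant} and \ref{thm:product}. The fourth follows from Theorems \ref{thm:upper} and \ref{thm:lower}. We do not optimize the polynomial factors, and we claim no matching lower bound on the rate for $c\geq\rho$.

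\section{OCO-based Approachability from Loss Vectors}
All our algorithms have an outer learner that chooses non-negative weights on the objectives and an inner procedure that controls the weighted loss.

\subsection{Choosing the weights}
The outer learner is that of \cite{shimkin}, restricted to $\mB_+$. This restriction lets us feed it the loss that was actually incurred, whereas \cite{gm} feeds it the loss of an infeasible point.

\begin{lemma}\label{lem:outer}
Let $D$ be closed, convex and downward closed. Put $w_1=0$. For $k=1,\dots,K$, receive $u_k\in\R^d$, take $p_k\in D$ with $\ip{w_k,p_k}=h_D(w_k)$, and let $w_{k+1}$ be the projection of $w_k+(u_k-p_k)/(G\sqrt K)$ onto $\mB_+$. If $\|u_k-p_k\|\leq G$ for all $k$, then
\[
\dist\Big(\frac1K\sum_ku_k,D\Big)\leq\frac1K\sum_k\big(\ip{w_k,u_k}-h_D(w_k)\big)+\frac G{\sqrt K}.
\]
\end{lemma}
\begin{proof}
For $w\in\mB_+$, telescoping $\|w_k-w\|^2$ gives the usual bound $\sum_k\ip{w-w_k,u_k-p_k}\leq G\sqrt K$. Also $\ip{w,u_k}-h_D(w)\leq\ip{w,u_k-p_k}$. Sum over $k$ and apply \eqref{eq:dist}.
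\end{proof}

\subsection{Gradient descent with an approximation oracle}
\begin{lemma}[infeasible projection; \cite{kkl}, {\cite[Lemma 5]{gm}}]\label{lem:proj}
Let $\mX\subset\mB_+$. Given $u\in\R^n$ and $\xi\in(0,1]$, with $O(\alpha^4/\xi^2)$ calls to $\ox$ one can compute $z\in\R^n$ and a convex combination $s$ of oracle outputs such that $s\leq z$, $\|z\|\leq\alpha+2$, and $\|z-v\|^2\leq\|u-v\|^2+2\xi$ for all $v\in\alpha\mX$.
\end{lemma}

Fix a number of steps $N$ and a step size $\eta$, and put $\xi=1/(2N)$. Obtain $(z_1,s_1)$ by applying Lemma \ref{lem:proj} to $0$. On receiving $g_t\in\R^n$, obtain $(z_{t+1},s_{t+1})$ by applying it to $z_t-\eta g_t$. We call this procedure $\mathrm{IGD}(N,\eta)$. For $x\in\mX$,
\[
2\eta\ip{g_t,z_t-\alpha x}=\|z_t-\alpha x\|^2-\|z_t-\eta g_t-\alpha x\|^2+\eta^2\|g_t\|^2.
\]
The $N$ projections add at most $2N\xi=1\leq\alpha^2$ to the telescoping sum. Hence
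\begin{equation}\label{eq:igd}
\sum_{t=1}^N\ip{g_t,z_t-\alpha x}\leq\frac{\alpha^2}\eta+\frac\eta2\sum_{t=1}^N\|g_t\|^2.
\end{equation}

\subsection{The scaling $\ax/\ay$}
\begin{theorem}\label{thm:rho}
In either protocol, a black-box player making $\mathrm{poly}(\alpha,T)$ oracle calls guarantees $\E\,\dist(\bar\ell_T,(\rho S)_\downarrow)\leq4\rho/\sqrt T$ on every normalized instance.
\end{theorem}
\begin{proof}
Given $w\in\mB_+$, solve the scalar game offline as in \cite{gm}. That is, run $\mathrm{IGD}(T,\alpha\sqrt{2/T})$ with $g_i=A_w\oy(A_w^\top s_i)$. The matrix $A_w$ is non-negative, so the calls are legal and $g_i\in\mB_+$. For every $y\in\mY$, inequality \eqref{eq:igd} with $x=x_w$ gives
\[
\ay\sum_is_i^\top A_wy\leq\sum_i\ip{g_i,s_i}\leq\sum_i\ip{g_i,z_i}\leq T\alpha h_S(w)+\alpha\sqrt{2T}.
\]
Thus the average $s(w)$ of the $s_i$ satisfies $s(w)^\top A_wy\leq\rho h_S(w)+\rho\sqrt{2/T}$ for all $y\in\mY$.

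Now run Lemma \ref{lem:outer} with $D=(\rho S)_\downarrow$, $K=T$, $p_t\in\rho S$ and $G=2\rho$. On round $t$ announce $s(w_t)$, and let $u_t$ be the observed loss. In both protocols, the conditional expectation of $\ip{w_t,u_t}-\rho h_S(w_t)$ is at most $\rho\sqrt{2/T}$. Taking expectations in Lemma \ref{lem:outer} proves the claim.
\end{proof}

\section{Hardness Below the Scaling $\ax/\ay$}
In this section the player receives a finite description of the whole instance and need not be black-box. Solutions are rational vectors that can be recognized in polynomial time. A polynomial-time player \emph{attains the scaling $c$} on a family if, given a description and $\epsilon>0$, he chooses a horizon $T$, runs in time polynomial in the description length and $1/\epsilon$, and guarantees $\E\,\dist(\bar\ell_T,(cS)_\downarrow)\leq\epsilon$ whenever Assumption \ref{ass} holds.

By the theorem of Valiant and Vazirani \cite{vv}, $\mathrm{NP}=\mathrm{RP}$ follows from a polynomial-time test that rejects every unsatisfiable formula and accepts every uniquely satisfiable formula with probability at least $1/2$. Our tests simulate the player, and reject if he exceeds his time bound or announces an invalid action. They use the following form of list decoding, proved in Appendix \ref{app:code}.

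\begin{lemma}\label{lem:code}
Fix a power of two $L\geq4$. There are polynomial-time encodings $E:\{0,1\}^k\to[L]^M$, with $M=\mathrm{poly}(k)$, and a deterministic polynomial-time decoder with the following property. Given a rational matrix $u\in[-1,1]^{M\times L}$ whose rows sum to zero, it outputs a list containing every $z$ with $\frac1M\sum_iu_{i,E(z)_i}\geq L^{-2}$.
\end{lemma}

\subsection{An adversary who repeats one action}\label{sec:constant}
Fix $c<\rho$, and take a power of two $L\geq4$ with $(1-1/L)^3\alpha\geq c\ay$. For $i\in[M]$ and $\sigma\in[L]^M$ define vectors in $\R^{M\times L}_+$ by
\[
b_i=\Big(1-\frac1L\Big)\frac\alpha L\sum_{j=1}^Le_{i,j},\qquad x^\sigma=\frac1M\sum_{i=1}^Me_{i,\sigma_i},\qquad y^\sigma=\one-Mx^\sigma.
\]
We have $\ip{x^\sigma,y^\sigma}=0$ and $\ip{x^\sigma,\ay\one}=\ay$. On the other hand, for all $i$ and $\sigma$,
\begin{equation}\label{eq:decoy}
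\ip{b_i,y^\sigma}=\lambda:=(1-1/L)^2\alpha\geq c\ay+\frac1{2L}.
\end{equation}
So playing $b_i$ against $y^\sigma$ is too expensive and reveals nothing about $\sigma$.

Say that $v\geq0$ \emph{opens} $\sigma$ if $\alpha\ip{v,x^\sigma}<\min_i\ip{v,b_i}$. In that case all row sums $V_i=\sum_jv_{i,j}$ are positive and $\frac1M\sum_iv_{i,\sigma_i}<(L^{-1}-L^{-2})\min_iV_i$. Consequently,
\begin{equation}\label{eq:open}
\frac1M\sum_iu_{i,\sigma_i}>L^{-2},\qquad\text{where } u_{i,j}:=\frac1L-\frac{v_{i,j}}{V_i}.
\end{equation}

\begin{theorem}\label{thm:constant}
Let $\ax\geq1\geq\ay>0$ be rational and let $c<\rho$. There is a family of instances with $d=1$, whose oracles are deterministic polynomial-time algorithms, on which no polynomial-time player attains $c$ unless $\mathrm{NP}=\mathrm{RP}$. This holds in both protocols, even if the adversary repeats a single action.
\end{theorem}
\begin{proof}
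For a formula $\phi$ let $\Sigma=\{E(z):z\text{ satisfies }\phi\}$, and define
\[
\mF=\{b_i\}_{i\in[M]}\cup\{x^\sigma\}_{\sigma\in\Sigma},\qquad \mY=\conv\big(\{\ay\one\}\cup\{y^\sigma\}_{\sigma\in\Sigma}\big).
\]
Let $\ell(x,y)=\ip{x,y}$ and $S=[0,\ay]$. To test whether a vector $x^\sigma$ lies in $\mF$, decode $Mx^\sigma-\one/L$ and check the listed assignments.

Every $y\in\mY$ satisfies $y\leq\one$, so $\oy$ may always return $\ay\one$. On input $v$, the algorithm $\ox$ returns $b_i$ if some $V_i=0$. Otherwise it decodes the matrix in \eqref{eq:open} and returns the cheapest vector among the $b_i$ and the $x^{E(z)}$ with $z$ listed and satisfying $\phi$. Each $\sigma\in\Sigma$ is either opened, and therefore listed, or satisfies $\min_i\ip{v,b_i}\leq\alpha\ip{v,x^\sigma}$. Hence $\ox$ has ratio $\alpha$.

Our test runs the player with $\epsilon=1/(4L)$ and reports the loss $\lambda$ on every round. It accepts if he ever names a solution other than the $b_i$. It never accepts an unsatisfiable formula.

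Suppose that $\phi$ has one satisfying assignment, so that $\Sigma=\{\sigma\}$. Then $S$ is approachable by playing $x^\sigma$. Until the player names $x^\sigma$, the simulation is identical to the game against the constant action $y^\sigma$. If he never names it, his final distance is at least $2\epsilon$ by \eqref{eq:decoy}. By Markov's inequality, the test accepts with probability at least $1/2$.
\end{proof}

\subsection{An adversary who replies to the player}\label{sec:react}
In the mixed protocol no specially designed approximation algorithm is needed. The adversary can keep the feedback constant by himself, by never inflicting more loss than necessary.

Let $\Pi$ be a minimization problem and $\Pi'$ a maximization problem. An instance of either is an implicitly described finite set of non-negative solutions with a non-negative linear objective. Solutions of $\Pi$ are recognizable in polynomial time. We say that $\Pi$ has \emph{NP-hard gap} $a_\mX\geq1$ if a polynomial-time reduction maps satisfiable formulas to instances of optimum at most $1$, and unsatisfiable formulas to instances of optimum at least $a_\mX$. Likewise, $\Pi'$ has NP-hard gap $a_\mY\in(0,1]$ if the optimum is at least $1$ in the first case and at most $a_\mY$ in the second. Both gaps are rational constants.

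A \emph{game built from $\Pi$ and $\Pi'$} is specified by an instance $(\mathcal U,g)$ of $\Pi$, instances $(\mathcal V_{i,j},g_{i,j})$ of $\Pi'$ for $(i,j)\in[M]\times[L]$, and an interval $S$. For each $i$ the player chooses a label $j$ and a solution $x_{i,j}\in\mathcal U$, and sets $x_{i,j'}=0$ for $j'\ne j$. The adversary chooses $y_{i,j}\in\conv(\mathcal V_{i,j}\cup\{0\})$ for all $i,j$. The loss is
\[
\ell(x,y)=\frac1M\sum_{i,j}\ip{g,x_{i,j}}\ip{g_{i,j},y_{i,j}}.
\]
Approximation algorithms for $\Pi$ and $\Pi'$ give oracles with the same ratios: run them on every block and, for the player, keep the best label for each $i$.

\begin{theorem}\label{thm:product}
Suppose that $\Pi$ and $\Pi'$ have NP-hard gaps $a_\mX$ and $a_\mY$, and let $c<a_\mX/a_\mY$. Unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time player attains $c$ in the mixed protocol on the games built from $\Pi$ and $\Pi'$.
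\end{theorem}
\begin{proof}
Take a power of two $L\geq4$ with $ca_\mY\leq(1-3/L)a_\mX$, and put $\lambda'=(1-2/L)a_\mX$. Given $\phi$, let $(\mathcal U,g)$ be its image under the first reduction. Let $(\mathcal V_{i,j},g_{i,j})$ be the image, under the second reduction, of a formula expressing that some $z$ satisfies $\phi$ and has $E(z)_i\ne j$. Put $S=[0,a_\mY]$.

Our test runs the player with $\epsilon=1/(2L)$ and always reports the loss $\lambda'$. For each announced action $x$ it computes $C_{i,j}=\ip{g,x_{i,j}}$ and $C_i=\sum_jC_{i,j}$. If some $C_i<a_\mX$, then $\mathcal U$ has a solution of cost below $a_\mX$, so $\phi$ is satisfiable and the test accepts. Otherwise it decodes $u_{i,j}=C_{i,j}/C_i-1/L$ and accepts if a listed assignment satisfies $\phi$. It never accepts an unsatisfiable formula.

Suppose that $\phi$ has a unique satisfying assignment $z$, and let $\sigma=E(z)$. The optimum of $(\mathcal V_{i,j},g_{i,j})$ is at most $a_\mY$ for $j=\sigma_i$ and at least $1$ for all other $j$. Hence $S$ is approachable, by using the labels $\sigma_i$ and an optimal solution in $\mathcal U$. Call $x$ an \emph{escape} if
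\[
\frac1M\sum_i\sum_{j\ne\sigma_i}C_{i,j}<\lambda'.
\]
If $x$ is not an escape, some $y\in\mY$ has $\ell(x,y)\geq\lambda'$. Scaling this $y$ toward $0\in\mY$ makes the loss exactly $\lambda'$. Against an adversary who does so, the game agrees with the simulation up to and including the first escape. A run without an escape ends at distance at least $a_\mX/L\geq2\epsilon$. So the simulation contains an escape with probability at least $1/2$.

At an escape, either some $C_i<a_\mX$, or $\frac1M\sum_i(1-C_{i,\sigma_i}/C_i)<1-2/L$. In the latter case $\frac1M\sum_iu_{i,\sigma_i}>1/L$, and $z$ is listed. In both cases the test accepts.
\end{proof}

Theorems \ref{thm:rho} and \ref{thm:product} identify the threshold whenever both offline thresholds are known. We give two examples, assuming $\mathrm{NP}\ne\mathrm{RP}$.
\begin{itemize}
\item Let $\Pi$ have a single solution of cost $1$, so that $\mX$ is a product of simplices, and let $\Pi'$ be weighted Max-E3SAT. The threshold is $8/7$ by \cite{hastad}.
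\item Let $\Pi$ be weighted vertex cover and $\Pi'$ weighted Max-Cut. Under the Unique Games Conjecture the threshold is $2/0.878\ldots$, by the algorithms of \cite{bye,gw,mr} and the hardness results of \cite{kr,kkmo,moo}.
\end{itemize}

\section{Approachability with an Exploration Basis}
From now on we use the sampled protocol. The algorithms in this section never call $\oy$. Their inner procedure is the bandit algorithm of \cite{kkl}, run with fixed weights.

\begin{algorithm}[H]
\caption{One block with fixed weights}\label{alg:block}
\begin{algorithmic}[1]
\STATE \textbf{input:} $w\in\mB_+$, length $B$, accuracy $\epsilon\in(0,1]$
\STATE set $\gamma=\epsilon/2$ and $\eta=\frac{\alpha}{n\beta}\sqrt{\gamma/B}$, and start $\mathrm{IGD}(B,\eta)$
\FOR{$t=1,\dots,B$}
\STATE obtain $(z_t,s_t)$ from IGD
\STATE with probability $\gamma$: play $x_t=q_j$ for a uniform $j$, and set $g_t=\frac n\gamma\ip{w,\ell(x_t,y_t)}q_j^*$
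\STATE otherwise: play a solution $x_t$ drawn with mean $s_t$, and set $g_t=0$
\STATE send $g_t$ to IGD
\ENDFOR
\RETURN $u=\frac1B\sum_t\ell(x_t,y_t)$
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:block}
Consider a normalized instance and put $\Lambda=\alpha n\beta$. There is an absolute constant $C_1\geq1$ such that, for $p\in(0,1/2]$ and $B\geq C_1\Lambda^2\epsilon^{-3}\ln(2/p)$, Algorithm \ref{alg:block} satisfies $\ip{w,u}\leq\alpha h_S(w)+\epsilon$ with probability at least $1-p$, conditionally on the history before the block.
\end{lemma}
\begin{proof}
Let $f_t=A_wy_t\in\mB_+$, and let $\E_t$ denote expectation given the past and $y_t$. Then $\E_tg_t=\sum_j\ip{f_t,q_j}q_j^*=f_t$. Define
\[
M_t=\ip{f_t,x_t-\alpha x_w}-\ip{g_t,z_t-\alpha x_w}.
\]
Since $f_t\geq0$ and $0\leq s_t\leq z_t$, we have $\E_tM_t=\ip{f_t,\E_tx_t-z_t}\leq\gamma$. Since $\beta\geq1$, $\|z_t-\alpha x_w\|\leq4\alpha$ and $\|g_t\|\leq n\beta/\gamma$, we have $|M_t|\leq6\Lambda/\gamma$. As $g_t=0$ with probability at least $1-\gamma$, also $\E_tM_t^2\leq40\Lambda^2/\gamma$.

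Freedman's inequality \cite{freedman} states that a martingale starting at $0$, with increments at most $R$ and total conditional variance at most $V$, exceeds $\sqrt{2V\tau}+2R\tau/3$ with probability at most $e^{-\tau}$. With $\tau=\ln(2/p)$, it follows that except with probability $p/2$,
\[
\sum_tM_t\leq\gamma B+O\big(\Lambda\sqrt{B\tau/\gamma}+\Lambda\tau/\gamma\big).
\]
By the Chernoff bound, there are at most $2\gamma B$ exploration rounds, except with probability $e^{-\gamma B/3}\leq p/2$. In that case the right side of \eqref{eq:igd} is at most $2\Lambda\sqrt{B/\gamma}$. Adding the two bounds gives $\sum_t\ip{f_t,x_t-\alpha x_w}\leq\epsilon B$ when $C_1$ is large enough. Finally, $\ip{f_t,x_w}\leq h_S(w)$ for every $t$.
\end{proof}

At the scaling $\ax$ we use about $\epsilon^{-2}$ blocks. With any multiplicative slack, the number of blocks no longer depends on $\epsilon$. The reason is that a small weight on every objective bounds each block loss relative to the size of the target, much as in width reduction for packing problems \cite{pst}.

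\begin{theorem}\label{thm:upper}
Given a $\beta$-exploration basis of a normalized instance, a black-box player in the sampled protocol can guarantee either of the following, using $\mathrm{poly}(\alpha,T)$ calls to $\ox$:
\begin{align*}
i.\quad&\E\,\dist(\bar\ell_T,(\alpha S)_\downarrow)=\tilde O\Big(\Big(\frac{\alpha^4n^2\beta^2}T\Big)^{1/5}\Big);\\
ii.\quad&\E\,\dist(\bar\ell_T,((1+\delta)\alpha S)_\downarrow)=\tilde O\Big(\Big(\frac{\alpha^2n^2\beta^2d^8}{\delta^4T}\Big)^{1/3}\Big)\quad\text{for a given }\delta\in(0,1].
\end{align*}
Here $\tilde O$ hides logarithmic factors.
\end{theorem}
\begin{proof}
Fix $\epsilon\in(0,1]$. We play $K$ blocks of length $B=\lfloor T/K\rfloor$, with $K$ chosen below, and play $q_1$ on the remaining rounds. Suppose that
\begin{equation}\label{eq:length}
B\geq C_1\Lambda^2\epsilon^{-3}\ln(2K/\epsilon).
\end{equation}
Then Lemma \ref{lem:block} holds in all blocks, except with probability $\epsilon$. We show that on this event the average $\bar u$ of the block losses $u_k$ is within $2\epsilon$ of the target. The target contains $0$, so every loss is within distance $1$ of it. The leftover rounds therefore add at most $K/T\leq\epsilon$, and the expected distance is at most $4\epsilon$. Solving \eqref{eq:length} for $\epsilon$ gives the stated rates, which are trivial if no $\epsilon\leq1$ qualifies.

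For $i$, take $K=\lceil4\alpha^2/\epsilon^2\rceil$ and choose the weights by Lemma \ref{lem:outer}, with $D=(\alpha S)_\downarrow$, $p_k\in\alpha S$ and $G=2\alpha$. The distance is at most $\epsilon+2\alpha/\sqrt K\leq2\epsilon$.

For $ii$, let $D=(\alpha S)_\downarrow+\epsilon\mB$, so that $h_D(w)=\alpha h_S(w)+\epsilon\|w\|$ for $w\geq0$. Put $a_i=h_D(e_i)>0$ and $\tilde D=\{u/a:u\in D\}$, with coordinate-wise division. Because $S\subset\R_+^d$, the set $\tilde D$ contains every $e_i$, and hence $\one/d$. For the same reason, for $v\geq0$ the value $h_{\tilde D}(v)=h_D(v/a)$ is attained in $[0,1]^d$. Such a maximizer is obtained from one linear maximization over $S$.

Let $\mu=\delta/(2d^2)$, $G=3d/\mu$ and $K=\lceil144d^8/\delta^4\rceil$. Run Lemma \ref{lem:outer} on $\tilde D$ and the vectors $\tilde u_k=u_k/a$, and call its iterates $v_k$. In block $k$, run Algorithm \ref{alg:block} with the unit vector in the direction $(v_k+\mu\one)/a$. Lemma \ref{lem:block} and the sublinearity of $h_{\tilde D}$ give
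\[
\ip{v_k,\tilde u_k}+\mu\|\tilde u_k\|_1\leq h_{\tilde D}(v_k+\mu\one)\leq h_{\tilde D}(v_k)+\mu d\leq2d.
\]
Both terms on the left are non-negative. Thus $\|\tilde u_k\|\leq2d/\mu$, which justifies the choice of $G$, and
\[
\dist(\bar u/a,\tilde D)\leq\mu d+G/\sqrt K\leq\delta/d.
\]
So $\bar u/a\leq p+\delta\one/d$ for some $p\in\tilde D$. The right side lies in $\tilde D+\delta\tilde D=(1+\delta)\tilde D$. Therefore $\bar u\in(1+\delta)D$, and $\bar u$ is within $2\epsilon$ of $((1+\delta)\alpha S)_\downarrow$.
\end{proof}

\section{Lower Bounds with an Exploration Basis}
\begin{theorem}\label{thm:lower}
Fix $\ax>1>\ay>0$ and $0<c<\rho$. Let $\theta=0$ if $c<\ax$, let $\theta=1/5$ if $c=\ax$, and let $\theta=1/3$ otherwise. There is a constant $C=C(c,\ax,\ay)$ with the following property. Let $T\geq C$, $Q\geq1$ and $H=C\ln^C(QT)$. For every black-box player in the sampled protocol who makes at most $Q$ oracle calls, there are a normalized instance with valid oracles and a $\beta$-exploration basis, where $n,m,d,\beta\leq H$, and an oblivious adversary such that
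\[
\E\,\dist(\bar\ell_T,(cS)_\downarrow)\geq T^{-\theta}/H.
\]
\end{theorem}

For $c<\alpha$, take $\mF=\{1/\alpha,1\}$, $\mY=\{1\}$, $S=\{1/\alpha\}$ and $\ell(x,y)=xy$. If the oracle always returns $1$ and $q_1=1$, the distance is $1-c/\alpha$.

In the other two cases we draw the instance at random. The loss function, the target, the basis and the oracle $\oy$ do not depend on the draw. All norms are bounded by fixed polynomials in the dimension, so normalization only affects $C$ and we omit it.

\subsection{The cost of learning a secret}
Both constructions have a coordinate $\star$ that is non-zero only in the basis vectors. These are $q_j=q_0+e_j$ for $j\in[n]$, where $q_0\geq0$ and $q_0(\star)=1$. The dual basis is
\[
q_j^*=e_j-\frac{q_0(j)}{1+\ip{\one,q_0}}\one,
\]
so we may take $\beta=1+\sqrt n$. A play of some $q_j$ is called an \emph{exploration}. On every round the adversary prices the coordinate $\star$ at an independent value $\zeta\in[1,3]$ with density $\cos^2(\pi(\zeta-2)/2)$. Only explorations are affected by this noise. We may therefore draw it in advance, with a separate sequence for each $q_j$.

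\begin{lemma}\label{lem:secret}
Let $\sigma$ be random and let $\chi(\sigma)\in\{0,\epsilon\}^n$. Consider any relation ``$v$ opens $\sigma$'' that holds with probability at most $1/(4Q)$ for every fixed $v$. A procedure sees the numbers $\chi_j(\sigma)+\zeta_{j,i}$ for $j\in[n]$ and $i\in[N]$, where the $\zeta_{j,i}$ are independent copies of $\zeta$, independent of $\sigma$. It also has side information independent of all these variables, and it outputs at most $Q$ vectors. If $nN\epsilon^2\leq1/40$, then with probability at least $1/2$ none of them opens $\sigma$.
\end{lemma}
\begin{proof}
The square root $\psi$ of the density of $\zeta$ is absolutely continuous on $\R$, and $\int(\psi')^2=\pi^2/4$. Hence $\int(\psi(t)-\psi(t-\epsilon))^2dt\leq\pi^2\epsilon^2/4$. That is, the Hellinger affinity between $\zeta$ and $\zeta+\epsilon$ is at least $1-\pi^2\epsilon^2/8$.

Affinities multiply over independent coordinates. For each $\sigma$, the affinity $A$ between the observations and pure noise is thus at least $1-nN\pi^2\epsilon^2/8$. Their total variation distance is at most $\sqrt{2(1-A)}\leq\frac\pi2\epsilon\sqrt{nN}\leq1/4$. Under pure noise the outputs are independent of $\sigma$, and one of them opens it with probability at most $1/4$.
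\end{proof}

\subsection{Scalings between $\ax$ and $\ax/\ay$}
Use the vectors and the opening relation of Section \ref{sec:constant}, with $M=\lceil L^4\ln(4Q)\rceil$ and $\sigma$ uniform in $[L]^M$. By \eqref{eq:open} and Hoeffding's inequality, a fixed $v$ opens $\sigma$ with probability at most $e^{-2M/L^4}\leq1/(4Q)$.

Add the coordinate $\star$, so that $n=ML+1$, and put $q_0=e_\star$. The solutions are the $b_i$, the $q_j$ and $x^\sigma$. The oracle $\ox$ returns the cheapest solution, except that it disregards $x^\sigma$ when its input does not open $\sigma$. It has ratio $\alpha$ by the definition of opening. Let $\epsilon=(40n\alpha T)^{-1/3}$, $\ell(x,y)=\ip{x,y}$, $S=[0,\ay\epsilon]$ and
\[
\mY=\conv\{(\epsilon y^\sigma,1),\ (\epsilon y^\sigma,3),\ \ay(\epsilon\one,3)\}.
\]
The oracle $\oy$ always returns the third point. The set $S$ is approachable by playing $x^\sigma$. On round $t$ the adversary plays $(\epsilon y^\sigma,\zeta_t)$.

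Put $N=\lfloor\alpha\epsilon T\rfloor$ and $\chi(\sigma)=(\epsilon y^\sigma,0)$. By \eqref{eq:decoy}, the observations in Lemma \ref{lem:secret} suffice to simulate the game until exploration number $N+1$, if every query is answered as though it does not open $\sigma$. The simulation is exact up to and including the first opening query. So with probability at least $1/2$, either the player explores more than $N$ times, or he never obtains $x^\sigma$.

In the first case his total loss is at least $N+1\geq\lambda\epsilon T$. In the second case each round costs at least $\min\{1,\lambda\epsilon\}$, which equals $\lambda\epsilon$ for large $T$. By \eqref{eq:decoy}, his expected distance from $(cS)_\downarrow$ is at least $\epsilon/(4L)$. Fixing a suitable $\sigma$ proves Theorem \ref{thm:lower} for $\theta=1/3$.

\subsection{The scaling $\ax$}
We now divide time into $K$ phases, each with a new secret. Two obstacles arise. First, $S$ must be approachable against mixtures of phases, although the solution that is good in one phase is bad in the others. Lemma \ref{lem:walk} supplies a gain that pays for this mismatch. Second, hidden solutions found in earlier phases could serve as a cheap exploration basis. Since $\ax>1$, the oracle can withhold them and return substitutes that are useless for exploration.

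Let $\kappa=(1-\ay)/2$ and $K=\lfloor T^{2/5}\rfloor$. Let $r=\lceil C_0\ln^2(QT)\rceil$ for a large absolute constant $C_0$, and put
\[
\epsilon=\frac{\kappa^2}{16\,r^{3/2}\sqrt K}.
\]
Draw independent uniform vectors $\Delta_1,\dots,\Delta_{K-1}\in\{\pm1\}^r$, and for $k\in[K]$ define
\[
\omega_k=\frac\kappa{\sqrt{Kr}}\sum_{i<k}\Delta_i,\qquad \nu_k=\frac\kappa r\sum_{i<k}\frac{\Delta_i}{\sqrt{k-i}}.
\]
The sequence $\omega_k$ is a martingale, and $\nu_k$ depends only on its past. Nevertheless, the map $\omega_k\mapsto\nu_k$ is strictly monotone along the whole path. This is related to the fact that points of a high-dimensional random walk tend to be extreme points of its convex hull \cite{eldan}. The proof is in Appendix \ref{app:walk}.

\begin{lemma}\label{lem:walk}
With probability at least $1-(QT)^{-5}$, all $\omega_k$ and $\nu_k$ lie in $[-\kappa,\kappa]^r$, and
\[
\ip{\omega_k-\omega_j,\nu_k-\nu_j}\geq8r\epsilon\qquad\text{for all }j\ne k.
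\]
\end{lemma}
We call the walk \emph{good} if these conclusions hold.

\paragraph*{The player's solutions.}
For $p\in\R^r$ write $\hat p=\frac12(\one+p,\one-p)\in\R^{2r}$. Then $\ip{\hat p,\one}=r$ and $\ip{\hat p,\one-\hat\omega}=(r-\ip{p,\omega})/2$. For sign vectors the last quantity is their Hamming distance.

Fix distinct labels $\tau_1,\dots,\tau_K\in\{\pm1\}^r$. Draw independent uniform secrets $\sigma_1,\dots,\sigma_K\in\{\pm1\}^r$, independently of the walk. An action of the player has the form
\[
x=(x_0,x^{(1)},x^{(2)},x^{(3)},x_\star)\in\R\times(\R^{2r})^3\times\R,
\]
so $n=6r+2$. Put $a(p,\tau,u)=(1,\hat p,\hat\tau,u,0)$ and $\pi_i=e_i+e_{r+i}\in\R^{2r}$. The set $\mF$ consists of four kinds of solutions:
\begin{itemize}
\item the \emph{public} solutions $\alpha\,a(p,\tau,\pi_i)$ and $\alpha^2a(p,\tau,0)$, for $p,\tau\in\{\pm1\}^r$ and $i\in[r]$, which form a set $\mP$;
\item the basis $q_j=q_0+e_j$, where $q_0=\alpha^2a(\one,\one,0)+e_\star$;
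\item the \emph{hidden} solutions $x_k^*=a(-\nu_k,\tau_k,\hat\sigma_k)$;
\item the \emph{substitutes} $x_k^\circ=\alpha\,a(-\nu_k,\tau_k,0)$.
\end{itemize}
In this subsection, $v\geq0$ \emph{opens} $\sigma$ if $\ip{v^{(3)},\hat\sigma}<\min_i\ip{v^{(3)},\pi_i}$. The oracle $\ox$ returns the cheapest element of $\mP\cup\{x_k^\circ:v\text{ opens }\sigma_k\}$, breaking ties by a fixed order of the indices.

A fixed $v$ opens at most $r+1$ strings. To see this, consider a string that selects a cheaper coordinate of $v^{(3)}$ from each pair $\{i,r+i\}$. Each position at which $\sigma$ differs from it contributes at least $\frac12\min_i\ip{v^{(3)},\pi_i}$ to $\ip{v^{(3)},\hat\sigma}$. An opened string therefore differs from it in at most one position.

\paragraph*{The adversary's actions and the target.}
An action of the adversary is $y=(f,y_0,y')\in\R^n\times\R\times\R^{2r}$. The loss $\ell=(\ell_0,\ell_1)\in\R\times\R^{2r}$ and the target are
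\[
\ell_0(x,y)=\ip{x,f},\qquad\ell_1(x,y)=y_0x^{(1)}+x_0y',\qquad S=[0,r]\times[0,1]^{2r}.
\]
In phase $k$ the adversary plays $y_k(\zeta)=(f_k(\zeta),1,\hat\nu_k)$, with fresh noise $\zeta$ on each round, where
\[
f_k(\zeta)=\big(\ip{\hat\nu_k,\one-\hat\omega_k},\ \one-\hat\omega_k,\ \epsilon(\one-\hat\tau_k),\ \epsilon(\one-\hat\sigma_k),\ \zeta\big).
\]
The loss of $a(p,\tau,u)$ against this action is
\begin{equation}\label{eq:loss}
\ell_1=\hat p+\hat\nu_k,\qquad \ell_0=\ip{\hat p+\hat\nu_k,\one-\hat\omega_k}+\epsilon\ip{\hat\tau,\one-\hat\tau_k}+\epsilon\ip{u,\one-\hat\sigma_k}.
\end{equation}
Put $\bar\kappa=(1+\kappa)/2$ and $y^{\max}=\big((\bar\kappa r,\bar\kappa\one,\epsilon\one,\epsilon\one,3),\,1,\,\bar\kappa\one\big)$. Let $\mY$ be the convex hull of $\ay y^{\max}$ and all $y_k(\zeta)$ with $\zeta\in[1,3]$. The oracle $\oy$ always returns $\ay y^{\max}$.

\begin{lemma}\label{lem:valid}
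If the walk is good, then the oracles have ratios $\ax$ and $\ay$, and the instance satisfies Assumption \ref{ass}.
\end{lemma}
\begin{proof}
All actions are non-negative. Every $y\in\mY$ satisfies $y\leq y^{\max}$, so $\oy$ has ratio $\ay$.

We check that $\ip{v,\ox(v)}\leq\alpha\ip{v,x}$ for each solution $x$. This is clear for public solutions, and for basis vectors, each of which is at least a public solution. It holds for substitutes because $\alpha x_k^\circ\in\conv\mP$. If $v$ opens $\sigma_k$, it holds for $x_k^*$ because $x_k^\circ\leq\alpha x_k^*$. If $v$ does not open $\sigma_k$, then for some $i$ the point $\alpha\,a(-\nu_k,\tau_k,\pi_i)\in\conv\mP$ costs at most $\alpha\ip{v,x_k^*}$.

It remains to verify the third condition of Theorem \ref{thm:blackwell}. First let $y=\sum_k\lambda_ky_k(\zeta_k)$ for a probability vector $\lambda$, and respond with $x=\sum_j\lambda_jx_j^*$. By \eqref{eq:loss},
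\[
\ell_1(x,y)=\sum_j\lambda_j(\one-\hat\nu_j)+\sum_k\lambda_k\hat\nu_k=\one.
\]
Moreover $\ell_0(x_k^*,y_k(\zeta))=r$, and for $j\ne k$,
\[
\ell_0(x_j^*,y_k(\zeta))\leq r-\tfrac12\ip{\omega_k,\nu_k-\nu_j}+2r\epsilon.
\]
Averaging the terms $(j,k)$ and $(k,j)$ and using Lemma \ref{lem:walk}, we get
\[
\ell_0(x,y)\leq r+\sum_{j\ne k}\lambda_j\lambda_k\Big(2r\epsilon-\tfrac14\ip{\omega_k-\omega_j,\nu_k-\nu_j}\Big)\leq r.
\]
Thus $\ell(x,y)\in S$.

Next, $\ell_0(x_j^*,y^{\max})=r(1+\kappa+2\epsilon)$ and $\ell_1(x_j^*,y^{\max})\leq(1+\kappa)\one$. We have $2\epsilon\leq\kappa$ and $\ay(1+2\kappa)=\ay(2-\ay)\leq1$. Hence $\ell(x_j^*,\ay y^{\max})\in S$ for every $j$. By convexity, the same response $x$ works for any mixture of $y$ and $\ay y^{\max}$.
\end{proof}

\subsection{Putting everything together}
\begin{proof}[Proof of Theorem \ref{thm:lower} for $c=\ax$]
Divide the rounds into $K$ consecutive phases, each of length at least $B=\lfloor T/K\rfloor$. For large $T$ we have $KB\geq T/2$ and $\epsilon B\leq K$. Each query is assigned to the phase of the next round.

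\emph{A run that hides the future.}
Consider a modified run in which, during phase $k$, the oracle disregards $x_j^\circ$ for all $j>k$. We define this run for every walk, good or not, by extending the player's strategy arbitrarily within the black-box rules and the budget $Q$. Its history through phase $k$ is independent of $(\Delta_i)_{i\geq k}$ and $(\sigma_j)_{j>k}$.

Let $\mE$ be the event that the walk is good and no query of the modified run opens the secret of a later phase. For large $C_0$,
\[
\Pr(\mE^c)\leq(QT)^{-5}+QK(r+1)2^{-r}\leq(QT)^{-4}.
\]
On $\mE$ the instance is valid and the modified run coincides with the real one. We analyze the modified run from now on.

\emph{A lower bound on the distance.}
Let $(\ell_{0,t},\ell_{1,t})$ be the loss on round $t$, and let $k(t)$ be its phase. Define
\[
\Gamma_t=\ell_{0,t}+\ip{\hat\omega_{k(t)},\ell_{1,t}}-2r\alpha,\qquad Z=\sum_{t=1}^T\ip{\hat\omega_K-\hat\omega_{k(t)},\ell_{1,t}}.
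\]
On $\mE$, the vector $w=(1,\hat\omega_K)$ is non-negative, $\|w\|\leq\sqrt{r+1}$, and $h_S(w)=2r$. So \eqref{eq:dist} gives
\begin{equation}\label{eq:cert}
T\sqrt{r+1}\,\dist(\bar\ell_T,(\alpha S)_\downarrow)\geq\sum_t\Gamma_t+Z\qquad\text{on }\mE.
\end{equation}
The vector $\hat\omega_K-\hat\omega_k$ is linear in $(\Delta_i)_{i\geq k}$, and hence $\E Z=0$. For every walk, all coordinates of $\omega_k$ and $\nu_k$ are $O(\sqrt K)$, so $|Z|=O(\alpha^2rKT)$. It follows that
\begin{equation}\label{eq:Z}
\E[Z\,1_\mE]=-\E[Z\,1_{\mE^c}]\geq-O\big(\alpha^2r(QT)^{-2}\big).
\end{equation}

\emph{The cost of one phase.}
By \eqref{eq:loss}, in phase $k$ the action $a(p,\tau,u)$ has
\[
\ell_0+\ip{\hat\omega_k,\ell_1}=2r+\epsilon\ip{\hat\tau,\one-\hat\tau_k}+\epsilon\ip{u,\one-\hat\sigma_k}.
\]
Hidden solutions are never returned. On $\mE$, the other solutions therefore give the following values in phase $k$:
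\begin{itemize}
\item the current substitute $x_k^\circ$ has $\Gamma_t=0$;
\item any other substitute has $\Gamma_t\geq\epsilon$, because the labels are distinct;
\item $\alpha\,a(p,\tau,\pi_i)$ has $\Gamma_t\geq\epsilon$, because $\ip{\pi_i,\one-\hat\sigma_k}=1$;
\item $\alpha^2a(p,\tau,0)$ has $\Gamma_t\geq2r\alpha(\alpha-1)\geq\epsilon$ for large $T$;
\item an exploration has $\Gamma_t\geq\zeta\geq1$, because $q_j\geq q_0$.
\end{itemize}

The losses of public solutions and of substitutes do not depend on $\sigma_k$. Let $\chi(\sigma_k)\in\R^n$ equal $\epsilon(\one-\hat\sigma_k)$ on the coordinates of $x^{(3)}$ and zero elsewhere. Given the walk, the loss of $q_j$ in phase $k$ is a function of $\chi_j(\sigma_k)+\zeta$.

Apply Lemma \ref{lem:secret} with $N=K$. Its hypotheses hold because $(r+1)2^{-r}\leq1/(4Q)$ and $nK\epsilon^2=(6r+2)\kappa^4/(256r^3)\leq1/40$. The side information consists of the walk, the other secrets, the noise of earlier phases and the player's randomness. The procedure simulates the modified run until phase $k$ ends or its exploration number $K+1$ is reached. It answers every query as though it does not open $\sigma_k$, and outputs the queries of phase $k$. The simulation is exact up to and including the first query of that phase that opens $\sigma_k$.

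Hence, with probability at least $1/2$, either the player explores more than $K$ times in phase $k$, or he does not obtain $x_k^\circ$ during that phase. If $\mE$ also holds, the sum of $\Gamma_t$ over the phase is at least $\min\{K,\epsilon B\}=\epsilon B$. Both events hold together with probability at least $1/3$. Since every $\Gamma_t$ is non-negative on $\mE$,
\[
\E\Big[1_\mE\sum_t\Gamma_t\Big]\geq\frac{K\epsilon B}3\geq\frac{\epsilon T}6.
\]

Combining this with \eqref{eq:cert} and \eqref{eq:Z}, we obtain for large $T$ that
\[
\E\big[1_\mE\dist(\bar\ell_T,(\alpha S)_\downarrow)\big]\geq\frac\epsilon{12\sqrt{r+1}}=\Omega\Big(\frac{\kappa^2}{r^2\,T^{1/5}}\Big).
\]
Some good walk and some choice of secrets therefore give at least this expected distance in the real run. The resulting instance is valid by Lemma \ref{lem:valid}, and its dimensions are $O(r)=O(\ln^2(QT))$. The adversary's actions do not depend on the play.
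\end{proof}

\appendix
\section{Proof of Lemma \ref{lem:code}}\label{app:code}
We use the following property of Reed--Solomon codes concatenated with the Hadamard code \cite{gs,stv}. For every fixed $\gamma>0$ there are polynomial-time encodings $C:\{0,1\}^k\to\{\pm1\}^N$, with $N=\mathrm{poly}(k)$, and a deterministic polynomial-time algorithm that, given $g\in\{\pm1\}^N$, lists all $z$ with $\ip{g,C(z)}\geq\gamma N$.

This extends to rational $g\in[-1,1]^N$. Indeed, $g$ is the expectation of $(\mathrm{sign}(g_i-t))_{i\in[N]}$ for $t$ uniform in $[-1,1]$. So it suffices to decode the at most $N+1$ words that arise with positive probability.

Let $L=2^s$ and $\gamma=1/(sL^2)$. Identify $[L]$ with $\{\pm1\}^s$ and $[M]$ with $[N]^s$, and put
\[
E(z)_{(i_1,\dots,i_s)}=(C(z)_{i_1},\dots,C(z)_{i_s}).
\]
Suppose that the mean of $u_{i,E(z)_i}$ over a uniform $i$ is at least $L^{-2}$. Replace the $s$ signs of $E(z)_i$, one at a time, by independent uniform signs. At the end the mean is zero, because the rows of $u$ sum to zero. So some replacement, say number $j$, lowers the mean by at least $\gamma$.

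The other $s-1$ indices and signs are independent of index $j$ and sign $j$. We can therefore fix them so that the decrease is still at least $\gamma$. Write $u'(i_j,\pm1)$ for the entries of $u$ under this fixing, and put $g_i=(u'(i,1)-u'(i,-1))/2\in[-1,1]$. The decrease equals $\ip{g,C(z)}/N$, so decoding $g$ lists $z$. The decoder tries all $s(2N)^{s-1}$ choices of $j$ and of the fixing. \qed

\section{Proof of Lemma \ref{lem:walk}}\label{app:walk}
Let $J=1+\ln K$, so that $\sum_{i<k}1/(k-i)\leq J$. By Hoeffding's inequality, a given coordinate of $\omega_k$ lies outside $[-\kappa,\kappa]$ with probability at most $2e^{-r/2}$. For $\nu_k$ the corresponding bound is $2e^{-r^2/(2J)}$.

Fix $j<k$. For each coordinate $s\in[r]$ put
\[
U_s=\frac1{\sqrt{k-j}}\sum_{j\leq i<k}\Delta_i(s),\qquad V_s=\sum_{i<k}\frac{\Delta_i(s)}{\sqrt{k-i}}-\sum_{i<j}\frac{\Delta_i(s)}{\sqrt{j-i}}.
\]
The products $U_sV_s$ are independent over $s$, and
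\[
\E[U_sV_s]=\frac1{\sqrt{k-j}}\sum_{l=1}^{k-j}\frac1{\sqrt l}\geq1.
\]
Both $U_s$ and $V_s$ are sums of independent signs, with coefficient vectors of norm $1$ and at most $2\sqrt J$, respectively. Their sub-Gaussian norms are thus $O(1)$ and $O(\sqrt J)$, and the centered product has sub-exponential norm at most $R=O(\sqrt J)$ \cite[Section 2.7]{vershynin}.

Bernstein's inequality \cite[Theorem 2.8.1]{vershynin} states that a sum of $r$ independent centered variables of sub-exponential norm at most $R$ exceeds $t$ in absolute value with probability at most $2\exp(-c_1\min\{t^2/(rR^2),t/R\})$. Here $c_1>0$ is an absolute constant. Taking $t=r/2$, we get $\sum_sU_sV_s\geq r/2$ except with probability $2e^{-\Omega(r/J)}$. On this event,
\[
\ip{\omega_k-\omega_j,\nu_k-\nu_j}=\frac{\kappa^2\sqrt{k-j}}{r\sqrt{Kr}}\sum_sU_sV_s\geq\frac{\kappa^2}{2\sqrt{Kr}}=8r\epsilon.
\]
The total failure probability is at most
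\[
2Kr\big(e^{-r/2}+e^{-r^2/(2J)}\big)+K^2e^{-\Omega(r/J)}.
\]
Since $K\leq T$ and $r\geq C_0\ln^2(QT)$, this is at most $(QT)^{-5}$ when $C_0$ is large enough. \qed

\section{Players Who Guess Solutions}\label{app:serial}
Theorem \ref{thm:lower} also holds for players with oracle access who may play any vector, provided that it is almost surely a solution. The sets $\mF$ in its proof are finite. Append to each solution one coordinate that the loss ignores. Set it to $1$ for basis vectors, and to an independent uniform number in $[1,\alpha]$ for every other solution. Add $(q_1,2)$ as one more solution and basis vector. The new dual basis has norms at most $(n+1)\beta+1$.

The new oracle ignores the last coordinate of its input and returns its old answer with the appended number. This number is at most $\alpha$, and every solution has last coordinate at least $1$, so the ratio is still $\alpha$. The numbers of the non-basis solutions that have not been returned are independent of the player's view. Since $\alpha>1$, he guesses one of them with probability zero. He can therefore be simulated by a black-box player on the original instance, who draws these numbers himself.

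\end{document}
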